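# Tensor Recovery from Local Measurements with a Single Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

In local tensor compressed sensing, a tensor $\mathcal X^\star\in\mathbb R^{n_1\times n_2\times n_3}$ of tubal rank $r$ is measured one lateral slice at a time. Existing guarantees draw a fresh sensor for every slice. For low-rank matrices the sensor has to vary, since one shared sensor permits no compression at all. We show that tensors are different. If $n_1\ge\log n_3$, then almost every tensor of tubal rank $r$ is recovered exactly, with high probability, from a single Gaussian or $\pm1$ sensor with $\mathcal O(n_1+rn_3+rn_1n_3/n_2)$ rows. This is optimal for one sensor, and it matches the degrees of freedom up to a constant whenever $\min\{n_1,n_2\}\le rn_3$. More generally, for every tensor and every way of sharing sensors among its slices, we determine the sample complexity up to a constant factor and two additive logarithmic terms. The answer is given by a subspace density of Brascamp–Lieb type and involves neither incoherence nor the condition number. It is attained by ScaleTNN, which alternates a convex program with a rescaling step, uses no sample splitting, and stops after a number of iterations polynomial in the bit size of $\mathcal X^\star$.

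## 1 Introduction

Tensor compressed sensing (TCS) seeks to reconstruct a structured tensor $\mathcal X^\star\in\mathbb R^{n_1\times n_2\times n_3}$ from far fewer than $n_1n_2n_3$ linear measurements. A tensor of tubal rank $r$ (Kilmer and Martin 2011) has $rn_3(n_1+n_2-r)$ degrees of freedom. A constant multiple of that many Gaussian measurements suffices, provided each of them touches the whole tensor (Lu et al. 2018).

Such measurements are unavailable when the lateral slices are video frames arriving one by one, or records stored at different sites. Wu, Sun, and Fan (2025) therefore introduced local TCS, in which every measurement touches one slice. Their model uses an independent random sensor for each slice.

This is a demanding requirement. A camera with fixed optics applies the same linear map to every frame. Moreover, independent sensors with $m$ rows contain $m$ times as many numbers as the tensor they compress. The requirement comes from the matrix case, where it cannot simply be dropped: if $Az=0$, then adding $zv^\top$ to $X$, with $v$ in the row space of $X$, preserves $AX$ and does not increase the rank. To find out whether tensors need it, we consider the following model.

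**Definition 1 (Local TCS with shared sensors).** Let $N=n_1n_3$, and let $x_i^\star\in\mathbb R^N$ be the vectorization of $\mathcal X^\star(:,i,:)$. Let $I_1,\dots,I_L$ partition $[n_2]$ into nonempty groups, and let $A_1,\dots,A_L\in\mathbb R^{m\times N}$ be the sensors. The measurements are
$$y_i=A_gx_i^\star,\qquad i\in I_g,\ g\in[L].\tag{1}$$

The case $L=n_2$ is the model of Wu, Sun, and Fan. Our main interest is $L=1$.

> *Can one fixed sensor recover a low-tubal-rank tensor, and how many measurements does it need?*

Our contributions are as follows.

- We identify a quantity $\lambda$, the subspace density, that governs model (1). Let $R\le rn_3$ be the sum of the ranks of the Fourier slices. If $m<\max\{R,\,n_1\lambda\}$, then no choice of sensors determines $\mathcal X^\star$ (Theorem 1).

- We propose ScaleTNN and prove that it recovers any given tensor from random sensors once $m\gtrsim R+\lambda(n_1+\log n_3)+\log L$ (Theorem 2). It needs no knowledge of $R$ or $\lambda$. For a tensor with $b$-bit integer entries it solves $\mathcal O(n_2n_3(b+\log(2n_1n_2n_3)))$ convex programs (Theorem 3).

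- We evaluate $\lambda$, within a factor of two, for almost every tensor (Theorem 4). It follows that when $\log n_3\le n_1\le rn_3$, for instance for square frames, a single sensor succeeds with $\mathcal O(rn_3(n_1+n_2))$ measurements in total. This is the same order as for global Gaussian measurements. If the same data are treated only as a low-rank matrix, a single sensor needs all $n_1n_2n_3$.

## 2 Related Work

**Tensor Compressed Sensing (TCS).** Lu et al. (2018) proved the order-optimal bound for tensor nuclear norm (TNN) minimization with global measurements. In the Fourier domain this is a demixing problem for low-rank matrices, studied for dense measurements by Strohmer and Wei (2019). Ma, Stöger, and Zhu (2023) recover a low-tubal-rank tensor from two sketches. One of these combines different lateral slices, so the scheme is not local.

**CS from Local Measurements.** Column-wise sensing of matrices has been treated by nonconvex methods (Nayer and Vaswani 2023; Vaswani 2024) and by convex methods (Lee et al. 2023). The closest work is Wu, Sun, and Fan (2025), whose sample complexity is quadratic in $r$ and grows with the incoherence and the condition number. All these results use independent sensors.

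**CS with a Common Sensor.** For $n_1=L=1$, model (1) is joint sparse recovery in the Fourier basis. The MUSIC method solves that problem when the nonzero rows are linearly independent (Feng and Bresler 1996). Rank-aware greedy methods address the rank-deficient case (Davies and Eldar 2012; Lee, Bresler, and Junge 2012; Blanchard and Davies 2012). These methods select from finitely many atoms, whereas we must find an unknown subspace at every frequency.

**Rescaling Methods.** Reweighting to flatten leverage scores appears in matrix completion (Chen et al. 2015; Wang, Zhang, and Zhang 2014) and in row sampling (Cohen et al. 2015). Kelner et al. (2023) use residuals to detect heavy rows and columns. Our subspace condition and log-determinant potential come from Forster's theorem and Brascamp–Lieb theory (Forster 2002; Bennett et al. 2008), and our bound on the potential follows the method of Garg et al. (2018). In that theory the subspaces to be scaled are given. Here they are unknown, and the scaling must be learned from compressed data. The loss in our convex program is that of the multivariate square-root lasso (see Molstad 2022). For $L=n_2$ the program is a compressed form of outlier pursuit (Xu, Caramanis, and Sanghavi 2012).

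## 3 Preliminaries

### Notations

Calligraphic letters denote tensors. The ground truth $\mathcal X^\star$ is real and nonzero, while other tensors may be complex. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $X^H$ is the conjugate transpose. A contraction is a matrix of spectral norm at most one. We write $P_V$ for the orthogonal projector onto $V$, and set $\nu=n_1+\log n_3$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on the constant $K$ in Assumption 1 below.

We order the slices so that each group is consecutive. Let $\mathbb D$ be the algebra of complex $n_2\times n_2$ matrices that are block diagonal with respect to the groups, and let $\Phi$ set all off-diagonal blocks to zero. Let $X^{[g]}$ be the $N\times|I_g|$ matrix of the vectorized slices of $\mathcal X$ in group $g$. Define
$$\operatorname{mat}(\mathcal X)=\operatorname{diag}(X^{[1]},\dots,X^{[L]}),\qquad \mathbf A=m^{-1/2}\operatorname{diag}(A_1,\dots,A_L),\qquad \mathcal A(\mathcal X)=\mathbf A\operatorname{mat}(\mathcal X).$$
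The data (1) are equivalent to $\mathcal A(\mathcal X^\star)$. For a single sensor, $\mathbb D$ contains all matrices and $\Phi$ is the identity.

### Definitions, Tubal Rank and Subspace Density

With $\omega=e^{-2\pi\mathrm i/n_3}$, the Fourier slices of $\mathcal X$ are
$$X_k=n_3^{-1/2}\sum_{l=1}^{n_3}\omega^{(k-1)(l-1)}\mathcal X(:,:,l),\qquad k\in[n_3].$$
Thus $\mathbb C^N$ is the orthogonal sum of $n_3$ *frequency subspaces*, each a copy of $\mathbb C^{n_1}$. Column $i$ of $X_k$ is the component of slice $i$ in the $k$-th of them. The t-product $\mathcal U*\mathcal V$ multiplies corresponding Fourier slices, up to the factor $\sqrt{n_3}$. We put $\|\mathcal X\|_{\rm TNN}=\sum_k\|X_k\|_*$.

For $W\in\mathbb D$, let $\mathcal XW$ be the tensor with Fourier slices $X_kW$. Then
$$\mathcal A(\mathcal XW)=\mathcal A(\mathcal X)W,\qquad \operatorname{mat}(\mathcal Z)^H\operatorname{mat}(\mathcal X)=\Phi\Big(\sum_kZ_k^HX_k\Big).\tag{2}$$

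**Definition 2 (Tubal rank).** Let $U_k\subset\mathbb C^{n_1}$ and $V_k\subset\mathbb C^{n_2}$ be the column spaces of $X_k^\star$ and $(X_k^\star)^H$, and let $r_k$ be their dimension. The tubal rank is $r=\max_kr_k$. We put $R=\sum_kr_k$ and $U=\bigoplus_kU_k\subset\mathbb C^N$.

**Definition 3 (Subspace density).** The subspace density of $\mathcal X^\star$ is
$$\lambda=\max_F\frac{\sum_k\dim(V_k\cap F)}{\dim F},$$
where $F$ ranges over the nonzero subspaces $F_1\oplus\dots\oplus F_L$ with $F_g\subset\mathbb C^{I_g}$.

**Definition 4 (Leverage matrix).** The leverage matrix of $\mathcal X^\star$ is $\Pi=\Phi(\sum_kP_{V_k})$.

These quantities satisfy
$$\max\{1/L,\ R/n_2\}\le\lambda\le\|\Pi\|.\tag{3}$$
For the lower bounds, let $F$ be spanned by the $L$ blocks of one nonzero vector in some $V_k$, or take $F=\mathbb C^{n_2}$. For the upper bound, sum the inequalities $\dim(V_k\cap F)\le\operatorname{tr}(P_{V_k}P_F)$.

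Incoherence assumptions control $\|\Pi\|$, which can be much larger than $\lambda$. For example, let $L=1$ and $n_2=n_3$, and let $V_k$ be spanned by $\mathbf 1+\eta e_k$, as in a nearly static video. Then $\lambda=1$ for all $\eta>0$, but $\|\Pi\|\to n_3$ as $\eta\to0$.

## 4 Algorithms and Theoretical Results

### A Lower Bound for Every Tensor

**Theorem 1.** *Let the sensors be arbitrary real matrices, and suppose $m<\max\{R,\ n_1\lambda\}$. Then there is a real tensor $\mathcal E\ne0$ such that, for all $t\in\mathbb R$, the tensor $\mathcal X^\star+t\mathcal E$ has the same measurements as $\mathcal X^\star$ and Fourier slices of ranks at most $r_1,\dots,r_{n_3}$.*

For a matrix with one sensor we have $n_3=L=1$ and $\lambda=1$, so every column must be measured in full. For a tensor the term $n_1\lambda$ can be as small as $n_1$, while a slice has $n_1n_3$ entries.

### The ScaleTNN Algorithm

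**Assumption 1.** The entries of $A_1,\dots,A_L$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

We allow noise. The input is the block diagonal matrix $Y=\mathcal A(\mathcal X^\star)+\Xi$, where $\|\Xi\|_*\le\varepsilon$.

By (2), the matrix $YW$ holds the measurements of $\mathcal X^\star W$, for any $W\in\mathbb D$. An invertible $W$ leaves $\lambda$ unchanged but can reduce $\|\Pi\|$. A good choice of $W$ depends on the unknown spaces $V_k$. We find one by fitting the data with a convex program and shrinking the directions in which the fit fails.

---

**Algorithm 1: ScaleTNN**

**Input:** sensors, data $Y$, tolerance $\varepsilon\ge0$, parameter $\gamma>0$. Set $W=I$.

1. ▷ *Fit.* Find a complex tensor $\mathcal M$ that minimizes, up to additive error $\gamma\varepsilon$,
$$\|\mathcal M\|_{\rm TNN}+\gamma\,\|YW-\mathcal A(\mathcal M)\|_*.\tag{4}$$
2. ▷ *Test.* Put $\Omega=YW-\mathcal A(\mathcal M)$. If $\|\Omega\|_*\le68\varepsilon$, return $\widehat{\mathcal X}=\operatorname{Re}(\mathcal MW^{-1})$.
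3. ▷ *Rescale.* Put $T=(\Omega^H\Omega)^{1/2}$, replace $W$ by $W(I+T/\|T\|)^{-1/2}$, and go to step 1.

---

To measure how much rescaling is needed, let $O_k$ be an orthonormal basis matrix of $V_k$. Put $\bar\lambda=\gamma^2/1040$ and
$$\Psi(\Theta)=\sum_k\log\det(O_k^H\Theta O_k),\qquad \tau=\sup_{\Theta\in\mathbb D,\ 0\prec\Theta\preceq I}\Big\{\log\det\Theta-\Psi(\Theta)/\bar\lambda\Big\}.\tag{5}$$

**Theorem 2.** *There are constants $c_0,c,C>0$, depending only on $K$, with the following property. Consider model (1) under Assumption 1, let $\gamma=\sqrt{c_0m/\nu}$, and suppose*
$$m\ \ge\ C\big(R+\lambda\,(n_1+\log n_3)+\log L\big).\tag{6}$$
*Then $\lambda\le\bar\lambda$ and $\tau<\infty$. With probability at least $1-e^{-cm}$, for every $\Xi$ with $\|\Xi\|_*\le\varepsilon$, Algorithm 1 stops after at most $1+\tau$ iterations and*
$$\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le621\cdot2^{\tau/2}\,\varepsilon.$$
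*In particular, $\widehat{\mathcal X}=\mathcal X^\star$ when $\varepsilon=0$. The event depends on $\mathcal X^\star$ only through $U$.*

If $\log n_3\lesssim n_1$ and $\log L\lesssim R$, then Theorems 1 and 2 agree up to a constant for every individual tensor. The second condition is automatic for one sensor.

The dependence of the event on $U$ cannot be removed when $m<N$. A kernel vector of $A_1$, viewed as a lateral slice, has tubal rank one, and a tensor whose space $U$ contains it is not identifiable.

The next theorem bounds the iteration count.

**Theorem 3.** *Suppose $\lambda\le\bar\lambda$.*

1. *$\tau$ is finite.*
2. *If the entries of $\mathcal X^\star$ are integers of modulus at most $2^b$, then $\tau\lesssim n_2n_3\big(b+\log(2n_1n_2n_3)\big)$.*
3. *If $\|\Pi\|\le\bar\lambda$, then $\tau=0$.*

For noiseless measurements of an integer tensor, let $\bar\tau$ be the bound in part 2 and take $\varepsilon=2^{-\bar\tau/2}/1300$. Rounding the output then gives $\mathcal X^\star$ exactly. The computation consists of polynomially many matrix square roots and semidefinite programs, each program of polynomial size and solved to polynomially many bits. In this sense the algorithm runs in polynomial time.

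### Sample Complexity for Almost Every Tensor

**Theorem 4.** *Let $r\le\min\{n_1,n_2\}$, and let the group sizes differ by at most one. For Lebesgue-almost every $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{r\times n_2\times n_3}$, the tensor $\mathcal X^\star=\mathcal U*\mathcal V$ has $R=rn_3$ and*
$$\max\Big\{\frac1L,\frac{rn_3}{n_2}\Big\}\le\lambda\le2\max\Big\{\frac1L,\frac{rn_3}{n_2}\Big\}.$$

Substituting this into Theorems 1 and 2 gives the following.

**Corollary 1.** *In the setting of Theorem 4, suppose $\log n_3\le n_1$ and $\log L\le rn_3$. The number of measurements per slice that is necessary and sufficient for exact recovery is, up to a constant factor,*
$$rn_3+\frac{rn_1n_3}{n_2}+\frac{n_1}{L}.$$
*In particular, if $\min\{n_1,n_2\}\le rn_3$, then one sensor succeeds with $\mathcal O(rn_3(n_1+n_2))$ measurements in total.*

The first two terms are the degrees of freedom per slice, so the whole cost of sharing sensors is $n_1/L$. For a video with at least $n$ frames of size $n\times n$, one fixed sensor needs $\mathcal O(rn)$ measurements per frame. The corollary covers arbitrarily ill-conditioned tensors. Conditioning enters only through $\tau$.

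The results also improve the known bound for independent sensors. Wu, Sun, and Fan (2025) assume $\|x_i^\star\|\le\mu\sqrt{r/n_2}\,\sigma_{\max}$ for all $i$. Here $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme nonzero singular values of the matrices $\sqrt{n_3}X_k^\star$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

**Corollary 2.** *Let $L=n_2$ and $\varepsilon=0$. Under that assumption and Assumption 1, if*
$$mn_2\gtrsim rn_3(\kappa^2\mu^2\nu+n_2)+n_2\log n_2,$$
*then the first iteration of Algorithm 1 returns $\mathcal X^\star$ with probability at least $1-e^{-cm}$.*

Indeed, $\Pi$ is then diagonal and $\|x_i^\star\|^2\ge\sigma_{\min}^2\Pi_{ii}/n_3$. Hence $\lambda\le\|\Pi\|\le\kappa^2\mu^2rn_3/n_2\le\bar\lambda$, and Theorems 2 and 3 apply.

## 5 Conclusion

A low-tubal-rank tensor can be recovered from a single sensor applied to all of its slices, often at no cost in the order of the sample complexity. This separates the tensor model from the matrix model. Several questions remain. Our constants are large, and program (4) is much more expensive than a gradient step, so a factorized algorithm with the same guarantee would be useful. We have not optimized the noise amplification $2^{\tau/2}$. It would also be valuable to treat structured sensors such as coded apertures.

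---

# Supplementary Materials

Section A discusses the results. Sections B to E prove Theorems 1 to 4, and Section F states the two external results that we use.

## A Discussion of Our Results

### A.1 More comparisons with related works

The table lists total sample complexities up to constants, for $\log n_3\le n_1$ and target accuracy $\epsilon$.

| Method | Measurement | Sensors | Total samples |
|---|---|---|---|
| TNN (Lu et al. 2018) | global | – | $rn_3(n_1+n_2)$ |
| Alt-ScalePGD-Min (Wu, Sun, and Fan 2025) | local | $n_2$ | $\kappa^4\mu^2rn_3\log n_3\,\big(\kappa^4r(n_1+n_2)+n_1\log\frac1\epsilon\big)$ |
| ScaleTNN, one iteration | local | $n_2$ | $rn_3(\kappa^2\mu^2n_1+n_2)+n_2\log n_2$ |
| ScaleTNN, every tensor | local | $1$ | $n_2(R+n_1\lambda)$ |
| ScaleTNN, almost every tensor | local | $1$ | $rn_3(n_1+n_2)+n_1n_2$ |

### A.2 Intuition of sample complexity with one sensor

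Suppose the slices span $U$. The data then reveal the $R$-dimensional space $A_1U\subset\mathbb C^m$, which has $R(m-R)$ parameters. An arbitrary $R$-dimensional subspace of $\mathbb C^N$ has $R(N-R)$ parameters, which forces $m\ge N$. The space $U$ splits over the frequencies and has only $R(n_1-r)$ parameters, which suggests $m\approx R+n_1$.

In this case one could look for $U_k$ by intersecting $A_1U$ with the image of the $k$-th frequency subspace, as MUSIC does. When $n_2<R$, the slices span only part of $U$ and that approach breaks down. This is the usual situation for short videos.

## B Proof of Theorem 1

Consider two complex vector spaces of tensors $\mathcal E$ with $\mathcal A(\mathcal E)=0$. In the first, $E_k=P_{U_k}E_k$ for all $k$. In the second, $E_k=E_kP_{V_k}$ for all $k$. In either case $\operatorname{rank}(X_k^\star+tE_k)\le r_k$.

Entrywise conjugation of a tensor conjugates its Fourier slices and exchanges opposite frequencies. Since $\mathcal X^\star$ and the sensors are real, both spaces are closed under it. A nonzero element of either space therefore has a nonzero real or imaginary part in the same space. It remains to find a nonzero element.

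If $m<R$, then $A_1$ vanishes on a nonzero vector of $U$. Placing that vector in one slice of group $I_1$ gives a nonzero element of the first space.

If $m<n_1\lambda$, let $F$ attain the maximum in Definition 3. The tensors with $E_k=E_kP_{V_k\cap F}$ for all $k$ form a space of dimension $n_1\lambda\dim F$. By (2) they satisfy $\mathcal A(\mathcal E)=\mathcal A(\mathcal E)P_F$. Block diagonal matrices with this property form a space of dimension $m\dim F$, which is smaller. Hence the second space is nonzero. ∎

## C Proof of Theorem 2

A restricted isometry property for all low-rank tensors is false in model (1), even for tubal rank one. We first show that the isometry fails in only a few directions (Lemma 1) and turn this into a nuclear norm inequality (Lemma 2). We then show that the residual of (4) points toward directions of large leverage (Lemma 3), so that each rescaling decreases a potential (Lemma 4).

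Let $Q_U$ be an $N\times R$ orthonormal basis matrix of $U$. A *frame* of size $d$ is an $N\times d$ matrix with orthonormal columns, each lying in one frequency subspace and orthogonal to $U$. We write $\mathbf Q=I_L\otimes Q$. The tensor $\mathcal E^\perp$ has Fourier slices $(I-P_{U_k})E_k$.

**Lemma 1.** *There are constants $c_1>0$ and $C_1\ge1/c_1$ such that, if $m\ge C_1(R+\log L)$, the following holds with probability at least $1-e^{-c_1m}$. Put $\theta=C_1\nu/m$. For every frame $Q$ of size $0\le d\le c_1m$, the eigenvalues $\alpha_j$ of the Gram matrix of $\mathbf A(I_L\otimes[Q_U,Q])$ satisfy*
$$\sum_j(\alpha_j-\tfrac32)_+\le\theta d,\qquad \sum_j(\tfrac12-\alpha_j)_+\le\theta d.\tag{7}$$

*Proof.* Fix $d\ge0$, $s\ge1$, frequencies $k_1,\dots,k_d$ and groups $g_1,\dots,g_s$. Consider two complex vector spaces.

- The first consists of the matrices $[zQ_U,Q]$, where $z\in\mathbb C$ and column $a$ of $Q$ lies in frequency subspace $k_a$. Its dimension is $1+dn_1$.
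- The second consists of the $L(R+d)\times s$ matrices whose $j$-th column is supported on block $g_j$. Its dimension is $s(R+d)$.

For contractions $P,P'$ in the first space and $Z,Z'$ in the second, put
$$\varphi=\operatorname{tr}\big((\mathbf A^H\mathbf A-I)M\big),\qquad M=(I_L\otimes P')Z'Z^H(I_L\otimes P)^H.$$
This is real-linear in each of its four arguments. Hence $\sup|\varphi|$ is at most twice its maximum over $1/8$-nets of the four unit balls. By the volume bound, the nets can be chosen to give at most $17^{4(1+dn_1)+4s(R+d)}$ quadruples.

For a fixed quadruple, $\|M\|\le1$ and $\|M\|_F^2\le s$. So $\varphi$ is a centered quadratic form in the entries of the sensors, whose matrix has spectral norm at most $1/m$ and squared Frobenius norm at most $s/m$. Lemma 6, applied to the real and imaginary parts, gives
$$\Pr\{|\varphi|>s/4+\theta d/2\}\le4\exp\big(-c'(ms+C_1\nu d)\big),$$
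where $c'$ depends only on $K$.

Including the $n_3^dL^s$ choices of labels, there are at most $\exp\big(12\nu d+12s(1+R+d+\log L)\big)$ events for given $d$ and $s$. For $C_1$ large and $c_1$ small, their total probability is at most $4e^{-c'ms/2-d}$. We sum over $s\ge1$ and $d\le c_1m$. With probability at least $1-e^{-c_1m}$, we get $\sup|\varphi|\le s/2+\theta d$ for all these choices.

Now take $P=P'=[Q_U,Q]$. The Gram matrix is block diagonal, so it has an orthonormal eigenbasis of vectors supported on single blocks. Let $Z=Z'$ consist of the $s$ eigenvectors with $\alpha_j>3/2$, if there are any. Then $\sum(\alpha_j-1)\le s/2+\theta d$ over these indices, which is the first inequality. The eigenvectors with $\alpha_j<1/2$ give the second. ∎

From now on we work on this event. Taking $d=0$ gives
$$\tfrac12\|\xi\|^2\le\|\mathbf A\mathbf Q_U\xi\|^2\le\tfrac32\|\xi\|^2\quad\text{for all }\xi.\tag{8}$$
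The next proof starts by sorting singular values into blocks, as in Candès, Romberg, and Tao (2006).

**Lemma 2.** *There is a constant $C_2$ such that the following holds. Let $\mathcal E$ be any tensor, let $Z_1,\dots,Z_{n_3}$ be any matrices with $n_2$ columns, and put $\Gamma=\Phi(\sum_kZ_k^HZ_k)$. Then*
$$\sum_k\|E_kZ_k^H\|_*\le8\,\|\mathcal A(\mathcal E)\Gamma^{1/2}\|_*+C_2\sqrt{\frac{\nu\|\Gamma\|+\operatorname{tr}\Gamma}{m}}\ \|\mathcal E^\perp\|_{\rm TNN}.\tag{9}$$

*Proof.* **Step 1: blocks.** Put $t=\|\mathcal E^\perp\|_{\rm TNN}$. List the nonzero singular values of all Fourier slices of $\mathcal E^\perp$ as $\sigma_1\ge\sigma_2\ge\cdots$, and continue the list by zeros. The corresponding left singular vectors $u_a\in\mathbb C^N$ form a frame.

Let $d_*=2^{j_*}$ be the largest power of two not exceeding $c_1m$. Define
$$a_0=1,\qquad d_j=\min\{a_j,d_*\},\qquad a_{j+1}=a_j+d_j.$$
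Let $Q_j$ consist of the $u_a$ with $a_j\le a<a_{j+1}$. The last blocks may be short or empty. Put $w_j=\sigma_{a_j}$ and $s_j=\sum_{i\ge j}w_i$. For $j\ge1$ we have $d_j\le2d_{j-1}$, and $d_{j-1}w_j$ is at most the sum of the singular values in block $j-1$. Therefore
$$\sum_jd_jw_j\le3t,\qquad s_{j_*}\le3t/d_*.\tag{10}$$

Let $S_j=I_L\otimes\operatorname{diag}(\sqrt{\sigma_a})$, with $a$ ranging over block $j$, and let $S=\operatorname{diag}(S_0,S_1,\dots)$. For $z=(z_0,z_1,\dots)$ put
$$x(\xi,z)=\mathbf Q_U\xi+\sum_j\mathbf Q_jS_jz_j,\qquad\text{so that}\qquad\|x(\xi,z)\|^2=\|\xi\|^2+\|Sz\|^2.$$
By the singular value decompositions, column $i$ of $\operatorname{mat}(\mathcal E)$ equals $x(\xi^i,z^i)$ for vectors such that $\widetilde Z=[z^1,\dots,z^{n_2}]$ has $\|\widetilde Z\|_F^2=t$.

The first inequality of (7) passes to column submatrices by interlacing. Truncating the singular values of $\mathbf A\mathbf Q_j$ at $\sqrt{3/2}$ thus gives
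$$\mathbf A\mathbf Q_j=B_j+D_j,\qquad\|B_j\|^2\le\tfrac32,\qquad\|D_j\|_F^2\le\theta d_j.$$
Put $B=[B_0,B_1,\dots]$ and $D=[D_0,D_1,\dots]$. By (10), $\|DS\|_F^2\le3\theta t$.

**Step 2: counting eigenvalues.** Consider the Hermitian form
$$h(\xi,z)=\|\xi\|^2+\|Sz\|^2-32\,\|\mathbf A\mathbf Q_U\xi+BSz\|^2.$$
By (8) it is negative definite in $\xi$. Its maximizer $\xi(z)$ is therefore linear in $z$, and $\max_\xi h(\xi,z)=z^HJ_0z$ for a Hermitian matrix $J_0$. We claim that for $0\le j\le j_*$,
$$J_0\text{ has at most }e_j:=20\theta(2^j-1)\text{ eigenvalues larger than }49s_j.\tag{11}$$

The frame $[Q_0,\dots,Q_{j-1}]$ has size at most $2^j-1$. By (7), the Gram matrix of $\mathbf A[\mathbf Q_U,\mathbf Q_0,\dots,\mathbf Q_{j-1}]$ has at most $4\theta(2^j-1)$ eigenvalues below $1/4$. The matrix $[0,D_0,\dots,D_{j-1}]$ has at most $16\theta(2^j-1)$ singular values above $1/4$. Hence their difference
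$$B^{(j)}=[\mathbf A\mathbf Q_U,B_0,\dots,B_{j-1}]$$
satisfies $\|B^{(j)}v\|\ge\|v\|/4$ on a subspace of codimension at most $e_j$.

Take $v=(\xi,S_0z_0,\dots,S_{j-1}z_{j-1})$. Using $\|p+q\|^2\ge\frac12\|p\|^2-\|q\|^2$ and then Cauchy–Schwarz,
$$\begin{aligned}h(\xi,z)&\le\|v\|^2-16\|B^{(j)}v\|^2+w_j\|z\|^2+32\Big\|\sum_{i\ge j}B_iS_iz_i\Big\|^2\\&\le\|v\|^2-16\|B^{(j)}v\|^2+49s_j\|z\|^2.\end{aligned}$$
So $h(\xi,z)-49s_j\|z\|^2\le0$ on a subspace of codimension at most $e_j$. The same form is positive definite on the pairs $(\xi(z),z)$ with $z$ in the span of the eigenvectors counted in (11). These two subspaces meet only in zero, which proves (11).

Since $e_0=0$, no eigenvalue of $J_0$ exceeds $49s_0$. Integrating the eigenvalue counting function and using (10) gives
$$\operatorname{tr}(J_0-49s_{j_*}I)_+\le\sum_{j=1}^{j_*}e_j\cdot49\,w_{j-1}\lesssim\theta t.$$

**Step 3: factorization.** Let $J=(J_0-49s_{j_*}I)_++64\,SD^HDS$, so that $J\succeq0$ and $\operatorname{tr}J\lesssim\theta t$. For $x=x(\xi,z)$ we have $\mathbf A\mathbf Q_U\xi+BSz=\mathbf Ax-DSz$. The inequality $h(\xi,z)\le z^HJ_0z$ and (10) now give
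$$\|x\|^2\le64\|\mathbf Ax\|^2+\|J^{1/2}z\|^2+\frac{147t}{d_*}\|z\|^2.$$
Thus $(8\mathbf Ax,\ J^{1/2}z,\ \sqrt{147t/d_*}\,z)\mapsto x$ is a well-defined linear contraction on a subspace. Extend it by zero on the orthogonal complement and apply it to each column of $\operatorname{mat}(\mathcal E)$. We obtain contractions $\Lambda_1,\Lambda_2,\Lambda_3$ with
$$\operatorname{mat}(\mathcal E)=8\Lambda_1\mathcal A(\mathcal E)+\Lambda_2J^{1/2}\widetilde Z+\sqrt{147t/d_*}\,\Lambda_3\widetilde Z.\tag{12}$$
The second term has nuclear norm at most $\sqrt{t\operatorname{tr}J}\lesssim t\sqrt{\nu/m}$. The third has Frobenius norm $\lesssim t/\sqrt m$.

Choose contractions $N_k$ with $\|E_kZ_k^H\|_*=\langle N_kZ_k,E_k\rangle$, and let $\mathcal Z'$ have Fourier slices $N_kZ_k$. By (2), the left side of (9) equals $\langle\operatorname{mat}(\mathcal Z'),\operatorname{mat}(\mathcal E)\rangle$. Also $\operatorname{mat}(\mathcal Z')^H\operatorname{mat}(\mathcal Z')\preceq\Gamma$, so $\operatorname{mat}(\mathcal Z')$ is a contraction times $\Gamma^{1/2}$. Pairing it with the three terms of (12) gives (9). ∎

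We now choose $c_0$ small and then $C\ge C_1$ large, so that (6) implies
$$\delta:=C_2\sqrt{\frac{4\gamma^2\nu+R}{m}}\le\frac1{252},\qquad\lambda\le\bar\lambda.\tag{13}$$
Theorem 3, whose proof does not use this section, then gives $\tau<\infty$. Throughout the algorithm $T$ and $W$ lie in $\mathbb D$, and $W$ is an invertible contraction.

**Lemma 3.** *Consider one iteration. Put $\mathcal X=\mathcal X^\star W$, $\mathcal E=\mathcal X-\mathcal M$ and $\rho=\|\Omega\|_*=\operatorname{tr}T$.*

1. *$\|\mathcal E\|_F\le9(\rho+\varepsilon)$.*
2. *Let $G\in\mathbb D$ with $0\prec G\preceq I$. Let $P_k$ project onto the column space of $(X_kG)^H$, and put $\Pi_G=\Phi(\sum_kP_k)$. If $\rho>68\varepsilon$ and $\Pi_G\preceq\gamma^2I$, then*
$$\operatorname{tr}\Big(T\big[G\Pi_GG+\gamma^2(I-G^2)\big]\Big)\ge\frac{\gamma^2}{260}\operatorname{tr}T.\tag{14}$$

*Proof.* We have $\Omega=\mathcal A(\mathcal E)+\Xi W$ and $\|\Xi W\|_*\le\varepsilon$. So $\rho_0=\|\mathcal A(\mathcal E)\|_*$ satisfies $|\rho_0-\rho|\le\varepsilon$, and for every tensor $\mathcal M'$,
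$$\|\mathcal M\|_{\rm TNN}+\gamma\rho_0\le\|\mathcal M'\|_{\rm TNN}+\gamma\|\mathcal A(\mathcal X-\mathcal M')\|_*+3\gamma\varepsilon.\tag{15}$$
Note that $\mathcal M^\perp=-\mathcal E^\perp$. We begin by bounding $t=\|\mathcal E^\perp\|_{\rm TNN}$.

Let $\mathbb U$ be the space of tensors whose slices lie in $U$, and put
$$f=\min_{\mathcal M'\in\mathbb U}\big\{\|\mathcal M'\|_{\rm TNN}+2\gamma\|\operatorname{mat}(\mathcal X-\mathcal M')\|_*\big\}.$$
By (8) and (15), $\|\mathcal M\|_{\rm TNN}+\gamma\rho_0\le f+3\gamma\varepsilon$. The dual ball of an infimal convolution of two norms is the intersection of their dual balls. Hence there is $\mathcal Z\in\mathbb U$ with
$$\max_k\|Z_k\|\le1,\qquad\|\operatorname{mat}(\mathcal Z)\|\le2\gamma,\qquad\operatorname{Re}\langle\mathcal Z,\mathcal X\rangle=f.$$
Its matrix $\Gamma$ in Lemma 2 has $\|\Gamma\|\le4\gamma^2$. It also has $\operatorname{tr}\Gamma\le R$, because $\operatorname{rank}Z_k\le r_k$.

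Let $N_k$ be the partial isometry in the polar decomposition of $M_k^\perp$. Its range is orthogonal to that of $Z_k$, so $Z_k+N_k(I-Z_k^HZ_k)$ is a contraction. Pairing this contraction with $M_k=X_k-E_k$ gives
$$\|M_k\|_*\ge\operatorname{Re}\langle Z_k,X_k\rangle+\|M_k^\perp\|_*-2\|E_kZ_k^H\|_*.$$
Summing over $k$ and applying Lemma 2, we get $t+\gamma\rho_0\le32\gamma\rho_0+2\delta t+3\gamma\varepsilon$. Therefore
$$t\le62\gamma\rho_0+6\gamma\varepsilon\le62\gamma\rho+68\gamma\varepsilon.\tag{16}$$

(1) If $\mathcal E\ne0$, apply Lemma 2 with $Z_k=E_k/\|\mathcal E\|_F$, for which $\|\Gamma\|\le\operatorname{tr}\Gamma=1$. This gives $\|\mathcal E\|_F\le8\rho_0+\delta t/\gamma$, which is at most $9(\rho+\varepsilon)$ by (13) and (16).

(2) We use (15) with $\mathcal M'=\mathcal M+\mathcal EG^2$. Since $X_kG(I-P_k)=0$, we have $E_kG(I-P_k)=-M_kG(I-P_k)$. Consequently
$$M_k'=M_k\big(I-G(I-P_k)G\big)+E_kGP_kG.$$
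The factor multiplying $M_k$ is a contraction, so $\|M'_k\|_*\le\|M_k\|_*+\|E_kGP_k\|_*$. By (2), $\mathcal A(\mathcal X-\mathcal M')=\mathcal A(\mathcal E)(I-G^2)$. Thus (15) becomes
$$\gamma\rho_0\le\gamma\|\mathcal A(\mathcal E)(I-G^2)\|_*+\sum_k\|E_kGP_k\|_*+3\gamma\varepsilon.$$

Apply Lemma 2 with $Z_k=P_kG$. Here $\Gamma=G\Pi_GG$, so $\|\Gamma\|\le\gamma^2$ and $\operatorname{tr}\Gamma\le R$. Replacing $\mathcal A(\mathcal E)$ by $\Omega$ throughout costs at most $10\gamma\varepsilon$, and we obtain
$$\gamma\rho\le\gamma\|\Omega(I-G^2)\|_*+8\|\Omega\Gamma^{1/2}\|_*+\delta t+13\gamma\varepsilon.$$
Since $\rho>68\varepsilon$, (16) gives $t\le63\gamma\rho$. Each of the last two terms is therefore at most $\gamma\rho/4$.

For Hermitian $B$ we have $\|\Omega B\|_*=\|TB\|_*\le\sqrt{\rho\operatorname{tr}(TB^2)}$. Using $(I-G^2)^2\preceq I-G^2$ and Cauchy–Schwarz,
$$\frac{\gamma\rho}2\le\sqrt{65\,\rho\,\operatorname{tr}\big(T[\gamma^2(I-G^2)+\Gamma]\big)}.$$
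Squaring gives (14). ∎

Lemma 3 needs an auxiliary scaling $G$ under which the leverage is at most $\gamma^2$. The following potential supplies one, and is used only in the analysis. For $\Theta\in\mathbb D$ with $0\prec\Theta\preceq I$, put
$$\widetilde\Psi(\Theta)=\min_{\Theta'\in\mathbb D,\ 0\prec\Theta'\preceq\Theta}\Big\{\Psi(\Theta')+\gamma^2\log\frac{\det\Theta}{\det\Theta'}\Big\}.$$
By (5), the expression in braces is at least
$$\bar\lambda(\log\det\Theta-\tau)+(\gamma^2-\bar\lambda)\log\frac{\det\Theta}{\det\Theta'}.$$
It tends to infinity as $\Theta'$ becomes singular, so the minimum is attained. Moreover,
$$\widetilde\Psi(\Theta)\ge\bar\lambda(\log\det\Theta-\tau),\qquad\widetilde\Psi(I)\le0.\tag{17}$$

**Lemma 4.** *Suppose an iteration reaches step 3. Put $\bar T=T/\|T\|$, $\Theta=WW^H$ and $\Theta_+=W(I+\bar T)^{-1}W^H$. Then*
$$\widetilde\Psi(\Theta_+)\le\widetilde\Psi(\Theta)-2\bar\lambda\operatorname{tr}\bar T.$$

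*Proof.* Write the minimizer for $\Theta$ as $\Theta'=WG^2W^H$, where $G\in\mathbb D$ and $0\prec G\preceq I$. Let $O_k'$ be an orthonormal basis matrix of $GW^HV_k$, which is the range of $P_k$ in Lemma 3. For $B\in\mathbb D$ with $0\preceq B\prec I$,
$$\Psi\big(WG(I-B)GW^H\big)-\Psi(\Theta')=\sum_k\log\det\big(I-O_k'^HBO'_k\big)\le-\operatorname{tr}(\Pi_GB),\tag{18}$$
with equality to first order in $B$. These perturbations of $\Theta'$ are feasible. Minimality therefore gives $\gamma^2\operatorname{tr}B\ge\operatorname{tr}(\Pi_GB)$ for all positive semidefinite $B\in\mathbb D$. Hence $\Pi_G\preceq\gamma^2I$, and (14) applies.

For $\Theta_+$ we use the candidate
$$\Theta'_+=W(G^{-2}+\bar T)^{-1}W^H=WG(I+G\bar TG)^{-1}GW^H\preceq\Theta_+.$$
Apply (18) with $B=I-(I+G\bar TG)^{-1}\succeq\frac12G\bar TG$ to get
$$\Psi(\Theta_+')\le\Psi(\Theta')-\tfrac12\operatorname{tr}(\bar TG\Pi_GG).$$
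Concavity of $\log\det$ and $(I+\bar T)^{-1}\succeq\frac12I$ give
$$\begin{aligned}\log\frac{\det\Theta_+}{\det\Theta_+'}-\log\frac{\det\Theta}{\det\Theta'}&=\log\det(I+\bar T^{1/2}G^2\bar T^{1/2})-\log\det(I+\bar T)\\&\le-\tfrac12\operatorname{tr}\big(\bar T(I-G^2)\big).\end{aligned}$$
By these two bounds and (14), the potential decreases by at least $\gamma^2\operatorname{tr}\bar T/520=2\bar\lambda\operatorname{tr}\bar T$. ∎

*Proof of Theorem 2.* Suppose step 3 has been executed $j$ times, and let $s$ be the sum of the values $\operatorname{tr}\bar T$. Each of them is at least one, so $j\le s$. Since $\log\det(I+\bar T)\le\operatorname{tr}\bar T$, the current $\Theta=WW^H$ has $\log\det\Theta\ge-s$. By (17) and Lemma 4,
$$-\bar\lambda(s+\tau)\le\widetilde\Psi(\Theta)\le-2\bar\lambda s.$$
Hence $j\le s\le\tau$, and the algorithm stops within $1+\tau$ iterations.

Each rescaling multiplies $\|W^{-1}\|$ by at most $\sqrt2$. At termination $\rho\le68\varepsilon$, so Lemma 3 gives
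$$\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le\|\mathcal E\|_F\,\|W^{-1}\|\le621\cdot2^{\tau/2}\varepsilon.$$
The only random event used is that of Lemma 1, which depends on $\mathcal X^\star$ only through $U$. ∎

## D Proof of Theorem 3

We first express the subspace density through the injectivity of one matrix. Let $\widetilde V_k$ be any $n_2\times r_k$ basis matrix of $V_k$, and let $\widetilde V_k^{[g]}$ consist of its rows in $I_g$. For a family $B=(B_{gk})$ of $p\times q$ matrices, define the $pn_2\times qR$ block matrix
$$M(B)=\big[\widetilde V_k^{[g]}\otimes B_{gk}\big]_{g\in[L],\,k\in[n_3]}.$$

**Lemma 5.** *If some $M(B)$ is injective, then $\lambda\le p/q$. Conversely, some $M(B)$ is injective for a pair of integers $p,q\le R^2n_2^2$ with $p/q=\lambda$.*

*Proof.* Identify the domain with $\bigoplus_kV_k\otimes\mathbb C^q$. For $F$ as in Definition 3, $M(B)$ maps $\bigoplus_k(V_k\cap F)\otimes\mathbb C^q$ into $F\otimes\mathbb C^p$. Comparing dimensions proves the first claim.

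For the converse, write $\lambda=p_0/q_0$ with $p_0\le R$ and $q_0\le n_2$. Let $\mathbb B$ be the linear space of all $M(B)$ with $p_0\times q_0$ blocks. Let $S$ be a subspace of the domain, and write its elements as families $(v_{kj})$ with $v_{kj}\in V_k$ and $j\in[q_0]$. Let $F_g$ be spanned by the restrictions to $I_g$ of all vectors $v_{kj}$ that occur, and put $F=\bigoplus_gF_g$.

Families $B$ with one nonzero entry show that the images of $S$ under $\mathbb B$ span $F\otimes\mathbb C^{p_0}$. Each $v_{kj}$ lies in $V_k\cap F$, so
$$\dim S\le q_0\sum_k\dim(V_k\cap F)\le p_0\dim F.$$
Lemma 7 applies with $d=p_0n_2$. The elements of $\mathbb B\otimes\mathbb C^{d\times d}$ are the matrices $M(B)$ with $p=p_0d$ and $q=q_0d$. ∎

*Proof of Theorem 3.* (1) Take an injective $M=M(B)$ with $p/q=\lambda$, and put $\zeta=\max\|B_{gk}\|$. Let $\Theta\in\mathbb D$ with $0\prec\Theta\preceq I$. By interlacing, every compression of $\Theta\otimes I_p$ to a subspace has determinant at least $(\det\Theta)^p$. The $k$-th diagonal block of $M^H(\Theta\otimes I_p)M$ is at most $\zeta^2(\widetilde V_k^H\Theta\widetilde V_k)\otimes I_q$. Fischer's inequality therefore gives
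$$\det(M^HM)(\det\Theta)^p\le\det\big(M^H(\Theta\otimes I_p)M\big)\le\zeta^{2qR}\prod_k\det(\widetilde V_k^H\Theta\widetilde V_k)^q.$$
Taking logarithms, we obtain $\lambda\log\det\Theta-\Psi(\Theta)\le\beta$, where
$$\beta=2R\log\zeta+\sum_k\log\det(\widetilde V_k^H\widetilde V_k)-\frac1q\log\det(M^HM).$$
Since $\log\det\Theta\le0$ and $\bar\lambda\ge\lambda\ge R/n_2$, it follows that $0\le\tau\le\beta/\bar\lambda\le\beta n_2/R$.

(2) Choose $\widetilde V_k$ to consist of $r_k$ independent columns of $(\sqrt{n_3}X_k^\star)^H$. Its entries lie in $\mathbb Z[\omega]$, and all their Galois conjugates have modulus at most $h=n_32^b$.

Put $s=qR$. Some $s\times s$ minor of $M(B)$ is a nonzero polynomial of degree $s$ in the entries of $B$. It is therefore nonzero for some $B$ with entries in $\{0,\dots,s\}$. Its value is an algebraic integer with at most $n_3$ conjugates, each of modulus at most $(s^2h)^s$. The product of the conjugates is a nonzero integer, so the minor has modulus at least $(s^2h)^{-sn_3}$. By Cauchy–Binet,
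$$-\frac1q\log\det(M^HM)\le2Rn_3\log(s^2h).$$
Also $\zeta\le s\sqrt{pq}$, and $\det(\widetilde V_k^H\widetilde V_k)\le(n_2h^2)^{r_k}$ by Hadamard's inequality. Hence $\beta\lesssim Rn_3\big(b+\log(2n_1n_2n_3)\big)$, and the bound $\tau\le\beta n_2/R$ gives the claim.

(3) Choose the columns of $O_k$ to diagonalize $O_k^H\Theta O_k$. Jensen's inequality gives $\log\det(O_k^H\Theta O_k)\ge\operatorname{tr}(P_{V_k}\log\Theta)$. Since $\log\Theta\in\mathbb D$ is negative semidefinite,
$$\Psi(\Theta)\ge\operatorname{tr}(\Pi\log\Theta)\ge\bar\lambda\log\det\Theta.$$
Thus $\tau=0$. ∎

## E Proof of Theorem 4

The Fourier transform is an invertible complex-linear map, and a nonzero complex polynomial is nonzero at almost every real point. So, almost everywhere, all Fourier slices of $\mathcal U$ and $\mathcal V$ have rank $r$. Then $R=rn_3$, and $V_k$ has the basis matrix
$$\widetilde V_k=\sum_l\omega^{-(k-1)(l-1)}\mathcal V(:,:,l)^\top.\tag{19}$$
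The lower bound is (3).

For the upper bound, note that (3) and Lemma 5 hold for arbitrary subspaces $V_k$. We first construct one family of $r$-dimensional subspaces of small density. Relabel the slices so that they are assigned to the groups cyclically.

- If $R\ge n_2$, let $V_k$ be spanned by the coordinate vectors with indices $(k-1)r+1,\dots,kr$ modulo $n_2$. Then $\|\Pi\|\le\lceil R/n_2\rceil\le2R/n_2$.

- If $R<n_2$, put $\ell=\min\{L,\lfloor n_2/R\rfloor\}$ and take $R$ disjoint intervals of $\ell$ consecutive indices. Assign $r$ intervals to each $k$, and let their indicator vectors span $V_k$. Each interval meets each group at most once. Hence $\Pi$ is diagonal and $\|\Pi\|=1/\ell\le2\max\{1/L,R/n_2\}$.

By (3) and Lemma 5, this family admits an injective $M(B)$ with $p/q\le2\max\{1/L,R/n_2\}$. Fix that $B$. A maximal minor of $M(B)$ is then a nonzero polynomial in $(\widetilde V_1,\dots,\widetilde V_{n_3})$.

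The map (19) is a linear bijection on complex tensors, so this minor is also a nonzero polynomial in the entries of $\mathcal V$. It is nonzero for almost every real $\mathcal V$, and the first part of Lemma 5 gives $\lambda\le p/q$. ∎

## F Technical Lemmas

**Lemma 6 (Hanson–Wright inequality; Rudelson and Vershynin 2013).** *Let $a$ be a real random vector with independent centered entries of sub-Gaussian norm at most $K$. There is an absolute constant $c>0$ such that, for every real matrix $M$ and every $t\ge0$,*
$$\Pr\{|a^\top Ma-\mathbb E\,a^\top Ma|>t\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|M\|_F^2},\frac t{K^2\|M\|}\Big\}\Big).$$

**Lemma 7 (Derksen and Makam 2017).** *Let $\mathbb B$ be a linear space of complex $n\times n'$ matrices such that*
$$\dim\operatorname{span}\{Bx:B\in\mathbb B,\ x\in S\}\ge\dim S$$
*for every subspace $S\subset\mathbb C^{n'}$. Then $\mathbb B\otimes\mathbb C^{d\times d}$ contains an injective matrix for every $d\ge n$.*

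*Proof.* The case $n=1$ is trivial. For $n=n'\ge2$, the hypothesis says that a basis of $\mathbb B$ lies outside the null cone of the left-right action (Bürgin and Draisma 2006). The conclusion is then Theorem 1.8 of Derksen and Makam.

In general the hypothesis forces $n'\le n$. Append $n-n'$ arbitrary columns to the matrices of $\mathbb B$. The resulting space of square matrices still satisfies the hypothesis, since the images of any subspace not contained in $\mathbb C^{n'}\oplus0$ span $\mathbb C^n$. Apply the square case and delete the appended columns. ∎
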